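\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\real}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\trans}{^{\mathsf T}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\BX}[1]{\mathcal{B}^{#1}(X)}
\newcommand{\Bf}[1]{\mathcal{B}^{#1}\{f_0(X)\}}
\newcommand{\cond}[2]{\par\medskip\noindent(#1) #2\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\title{Effectiveness of supervised Laplacian embedding:\\ a proof by the parallelogram law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Supervised Laplacian embedding reduces a predictor by minimising a similarity-weighted squared distance under a covariance constraint. Luo (2026) showed that the population solution is unique up to an orthogonal matrix and depends on the predictor only through its sufficient reduction. We give a half-page proof of this theorem under the original conditions. We replace the uninformative part of a candidate solution by a function of the sufficient reduction that has the same covariance matrix. One application of the parallelogram law then yields both assertions, with no operator, eigenvalue, trace inequality or matrix inverse. The same device also proves a version at a single fixed dimension, which, unlike the original, can apply to categorical responses.
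\end{abstract}

\section{Introduction}

Laplacian embedding \cite{belkin} represents data in a few coordinates so that similar observations stay close together. In its supervised forms, such as the kernelised method of \cite{tai}, similarity is judged by a response $Y$, while the coordinates are functions of a predictor $X\in\real^p$. Let $(X^*,Y^*)$ be an independent copy of $(X,Y)$, and let $w=w(Y,Y^*)$ be a bounded symmetric similarity measure. Luo \cite{luo} proposed to centre it to $w^c=w-E(w\mid Y)-E(w\mid Y^*)+E(w)$ and, at the population level, to minimise
\begin{equation}\label{eq:J}
J(\phi)=E\{\|\phi(X)-\phi(X^*)\|^2\,w^c(Y,Y^*)\}
\end{equation}
over $\BX d$, the class of $\real^d$-valued functions of $X$ with mean zero and covariance matrix $\I_d$.

The benchmark for such a method comes from nonlinear sufficient dimension reduction \cite{lee}, where one assumes that
\begin{equation}\label{eq:sdr}
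Y\indep X\mid f_0(X)
\end{equation}
for a low-dimensional $f_0(X)$. Let $\Bf d$ consist of the members of $\BX d$ that are functions of $f_0(X)$. The main theorem of \cite{luo}, Theorem 1 there, concerns a positive definite $w$. It says that if the minimisers over the classes $\Bf d$ are unique up to orthogonal matrices, then they are also the only minimisers over the classes $\BX d$. Full recovery of $f_0(X)$, Theorem 2 there, is a consequence.

Several related results are known. Lee, Li and Chiaromonte \cite[proof of Theorem 2]{lee} observed that the residual of a function of $X$ after conditioning on $f_0(X)$ has conditional mean zero given $Y$. Luo names this identity as the link in the original proof \cite[equation (21)]{luo}, and we use it too. Chen et al.\ \cite{chen} proved unbiasedness for a criterion of the same type, the generalised martingale difference divergence. For related criteria, Ge, Wu and Huang \cite{ge} and Balestriero and LeCun \cite{bl} identify the minimisers with leading eigenfunctions under an eigengap. Luo's own proof is in a supplement that we have not seen, so we compare our argument with the standard routes to such a result rather than with that text.

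By the identity just mentioned, deleting the residual leaves (\ref{eq:J}) unchanged. The difficulty is that the deletion breaks the covariance constraint, and that after repairing it one must still exclude ties. In this paper, we settle both points in one step, by substituting for the residual a function of $f_0(X)$ that is uncorrelated with the presumed solution. The substitution adapts a classical device of operator theory, namely completing a contraction to an isometry by means of its defect \cite{halmos50,halmos82}. What we add is the choice of the completing directions, which lets the uniqueness hypothesis force the residual to vanish.

Section \ref{sec:new} describes the substitution, and Section \ref{sec:eff} states the conditions and Luo's theorems. Section \ref{sec:conn} compares the argument with the alternatives, and Section \ref{sec:fixed} gives the version at a fixed dimension. The proofs are collected in the Supplementary Material that follows the text. Section S1 there contains the whole proof of the main theorem.

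Throughout, we write $\phi$ for $\phi(X)$ and $\phi^*$ for $\phi(X^*)$, and we identify random variables that agree almost surely. We use (\ref{eq:J}) to define $J$ for every centred square-integrable vector-valued $\phi$. A \emph{rotation} of $\phi$ is any $O\phi$ with $O$ an orthogonal matrix; clearly $J(O\phi)=J(\phi)$. Finally, $\M$ is the space of centred square-integrable real functions of $f_0(X)$, with covariance as inner product, so that $\Bf d$ is the set of orthonormal $d$-tuples in $\M$.

\section{A new treatment of the residual}\label{sec:new}

For $\phi\in\BX d$, put $m=E\{\phi\mid f_0(X)\}$. The covariance matrix of $m$ falls short of $\I_d$ by that of the residual $\phi-m$, which we write as $CC\trans$. Instead of rescaling $m$, we make up the shortfall by addition. If $h\in\Bf d$ is uncorrelated with $m$, then both
\begin{equation}\label{eq:pm}
m+Ch\quad\mbox{and}\quad m-Ch
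\end{equation}
belong to $\Bf d$, whatever the ranks of $C$ and $\var(m)$ may be.

When $w$ is positive definite, $J$ is a nonpositive quadratic form. One of the two vectors in (\ref{eq:pm}) is then at least as good as their midpoint $m$, and hence at least as good as $\phi$. This is true for every choice of $h$, and we spend that freedom on making $h$ uncorrelated also with a minimiser $g$ over $\Bf d$. With this choice, neither vector in (\ref{eq:pm}) can be a rotation of $g$ unless $C=0$.

\section{Effectiveness of the embedding}\label{sec:eff}

We keep the numbering of the conditions in \cite{luo}. The first concerns the similarity measure, and the second concerns the problem restricted to functions of $f_0(X)$.

\cond{C1}{$E\{\eta(Y)\eta(Y^*)w(Y,Y^*)\}>0$ whenever the real random variable $\eta(Y)$ is centred, square-integrable and nonzero.}

\cond{C2}{For every $d\geq1$, $J$ has a unique minimiser over $\Bf d$, up to rotation.}

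\noindent
In particular, (C2) entails that each $\Bf d$ is nonempty, that is, $\M$ is infinite-dimensional. The condition cannot be regarded as vacuously true when these classes are empty, because Luo's theorem would then be false.

\begin{example}\label{ex}
Let $X=(Z,\varepsilon)\trans$, with $Z$ uniform on $\{-1,0,1\}$ and $\varepsilon$ an independent standard normal variable. Let $Y\in\{-1,1\}$ satisfy $E(Y\mid X)=Z/2$, so that $f_0(X)=Z$ is a minimal sufficient reduction. The indicator of $Y=Y^*$ is $w=(1+YY^*)/2$, which satisfies (C1). With $u=(3/2)^{1/2}Z$, Bessel's inequality gives, for $\phi\in\BX d$,
\[
J(\phi)=-\|E(\phi Y)\|^2=-\|E(\phi u)\|^2/6\geq-1/6.
\]
The minimisers over $\Bf 1$ are $\pm u$. Since $\dim\M=2$, all members of $\Bf 2$ are rotations of one another, and $\Bf d$ is empty for $d>2$. Yet $(u,\varepsilon)\trans$ minimises $J$ over $\BX 2$ and is not a function of $Z$.
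\end{example}

We can now state the main theorem. Luo additionally takes $w$ to be nonnegative and $f_0(X)$ to be minimal; our proof uses neither assumption.

\begin{theorem}[{\cite[Theorem 1]{luo}}]\label{thm:main}
Assume (\ref{eq:sdr}), (C1) and (C2), and let $d\geq1$. Then $J$ attains its minimum over $\BX d$, the minimiser is unique up to rotation, and it is a function of $f_0(X)$. More precisely, if $g$ minimises $J$ over $\Bf d$, then the minimisers over $\BX d$ are exactly the rotations of $g$.
\end{theorem}

To recover all of $f_0(X)$, Luo imposes two further conditions. We do not need the first, (C3). The second reads as follows.

\cond{C4}{There is a $d<p$ for which the minimiser of $J$ over $\Bf d$ is an invertible transformation of $f_0(X)$.}

\begin{theorem}[{\cite[Theorem 2]{luo}}]\label{thm:full}
Assume (\ref{eq:sdr}), (C1), (C2) and (C4), and let $d$ be as in (C4). Then every minimiser of $J$ over $\BX d$ is an invertible transformation of $f_0(X)$.
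\end{theorem}

\section{Connection with spectral and rescaling arguments}\label{sec:conn}

Results of this kind are usually formulated spectrally. Examples are \cite[Proposition 1]{ge}, for a penalised form of the criterion of \cite{chen}, and \cite[Propositions 1 and 3(i)]{bl}, for self-supervised embeddings of a finite state space. To prove Theorem \ref{thm:main} in that way, one represents $-J$ by a positive operator, checks that the operator is compact and has range in $\M$, and applies the spectral theorem. One then describes the minimisers over both classes by Ky Fan's maximum principle \cite{fan}, including its equality case, and translates (C2) into a gap after the $d$th eigenvalue.

A more direct route is to rescale $m$. For $d=1$ and $m\neq0$, the normalised version of $m$ has objective value $J(\phi)/\var(m)$, which improves strictly on $J(\phi)$ if $\phi\neq m$ and $J(\phi)<0$. For general $d$, one has to invert or diagonalise $\var(m)$, provide for its possible singularity, and compare the resulting traces. To exclude ties, one must also deduce from (C2) that $J$ is strictly negative in every direction spanned by the restricted minimiser.

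The substitution (\ref{eq:pm}) needs none of these steps. It never has to improve strictly on $\phi$, because a tie already contradicts (C2) unless the residual is zero. Indeed, the proof uses only that $J$ is concave, is invariant under rotation, and satisfies $J(m)\leq J(\phi)$. Under the corresponding version of (C2), it therefore applies equally to criteria such as $-E\|E(\phi\mid Y)\|$, which are not quadratic forms.

\section{Effectiveness at a fixed dimension}\label{sec:fixed}

Because it ranges over all $d$, Condition (C2) is incompatible with (C1) when $Y$ takes only $K<\infty$ values. To see this, suppose that both hold, and let $g$ be the minimiser over $\Bf K$. The components of $E(g\mid Y)$ lie in a space of dimension $K-1$. After a rotation, the last component of $g$ thus has conditional mean zero, and by (\ref{eq:eta}) below it contributes nothing to $J(g)$. Replacing it by a member of $\Bf 1$ uncorrelated with $g$ does not increase $J$, and gives a minimiser that is not a rotation of $g$.

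It is therefore useful to assume uniqueness only at the dimension of interest. Carrying out the substitution one column of $C$ at a time gives the following extension, on which Theorems \ref{thm:main} and \ref{thm:full} do not rely.

\begin{theorem}\label{thm:fixed}
Assume (\ref{eq:sdr}) and (C1), and fix a positive integer $d<\dim\M$. If $J$ has a minimiser $g$ over $\Bf d$ that is unique up to rotation, then the minimisers over $\BX d$ are exactly the rotations of $g$.
\end{theorem}

By Example \ref{ex}, the requirement $d<\dim\M$ cannot be weakened to $d\leq\dim\M$.

\section*{Supplementary Material}

\subsection*{S1\quad Proof of Theorem \ref{thm:main}}

Let $\phi$ be any centred square-integrable vector-valued function of $X$, and put $\eta(Y)=E(\phi\mid Y)$ and $m=E\{\phi\mid f_0(X)\}$. Expand the square in (\ref{eq:J}). The terms $\|\phi\|^2$ and $\|\phi^*\|^2$ contribute nothing, since $w^c$ has mean zero in each argument. In the cross term, $w^c$ may be replaced by $w$, since the two observations are independent and $\phi$ is centred. Conditioning on $(Y,Y^*)$ and applying (C1) to each component, we obtain
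\begin{equation}\label{eq:eta}
J(\phi)=-2E\{\eta(Y)\trans\eta(Y^*)\,w(Y,Y^*)\}\leq0.
\end{equation}
By (\ref{eq:sdr}), $E\{\phi\mid f_0(X),Y\}=m$. Hence $E(m\mid Y)=\eta(Y)$, and (\ref{eq:eta}) gives
\begin{equation}\label{eq:same}
J(m)=J(\phi).
\end{equation}

Now let $g$ minimise $J$ over $\Bf d$, and let $\phi\in\BX d$ satisfy $J(\phi)\leq J(g)$. As rotations preserve $J$, it suffices to show that $\phi$ is a rotation of $g$.

Write $\var(\phi-m)=CC\trans$ with $C\in\real^{d\times d}$. By (C2), $\M$ is infinite-dimensional, whereas $m$ and $g$ have only $2d$ components in all. So there is an $h\in\Bf d$ uncorrelated with both $m$ and $g$. Then
\[
\var(m\pm Ch)=\var(m)+\var(\phi-m)=\var(\phi)=\I_d,
\]
that is, $m\pm Ch\in\Bf d$. The parallelogram law for the norm in (\ref{eq:J}), followed by (\ref{eq:eta}) and (\ref{eq:same}), gives
\begin{equation}\label{eq:par}
\tfrac12\{J(m+Ch)+J(m-Ch)\}=J(m)+J(Ch)\leq J(m)\leq J(g).
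\end{equation}
Changing the sign of $h$ if necessary, we have $J(m+Ch)\leq J(g)$. By (C2),
\[
m+Ch=Og
\]
for an orthogonal matrix $O$. Multiplying on the right by $h\trans$ and taking expectations gives $C=0$. Hence $\phi=m=Og$. \qed

\subsection*{S2\quad Proof of Theorem \ref{thm:full}}

By Theorem \ref{thm:main}, every minimiser is $Og$ with $O$ orthogonal. By (C4), $g$ is an invertible transformation of $f_0(X)$, and therefore so is $Og$. \qed

\subsection*{S3\quad Proof of Theorem \ref{thm:fixed}}

We prove the following claim by induction on $k$: if $m\in\M^d$ and $c_1,\ldots,c_k\in\real^d$ satisfy
\[
\var(m)+\sum_{j=1}^k c_jc_j\trans=\I_d\quad\mbox{and}\quad J(m)\leq J(g),
\]
then $m$ is a rotation of $g$. For $k=0$, this is the uniqueness hypothesis.

Let $k\geq1$, and take any $h\in\Bf 1$ uncorrelated with $m$; one exists because $\dim\M>d$. The vectors $m\pm c_kh$ satisfy the covariance identity with $c_1,\ldots,c_{k-1}$. As in (\ref{eq:par}), the average of their objective values is at most $J(g)$. By the induction hypothesis, neither value is below $J(g)$. Both values thus equal $J(g)$, and both vectors are rotations of $g$.

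Their midpoint $m$ is therefore a linear function of $g$. We may consequently repeat the argument with an $h\in\Bf 1$ uncorrelated with $g$, since such an $h$ exists and is also uncorrelated with $m$. This gives $m+c_kh=Og$ with $O$ orthogonal. Taking covariances with $h$ gives $c_k=0$, so $m=Og$, which proves the claim.

Finally, let $\phi\in\BX d$ satisfy $J(\phi)\leq J(g)$, and define $m$ and $C$ as in Section S1. By (\ref{eq:same}), the claim applies to $m$ and the columns of $C$, so $m$ is a rotation of $g$. Then $\var(\phi-m)=\I_d-\var(m)=0$, and $\phi=m$. \qed

\begin{thebibliography}{10}

\bibitem{bl} R.~Balestriero and Y.~LeCun. Proving and improving the Platonic representation hypothesis with JEPAs. arXiv:2610.39302, 2026.

\bibitem{belkin} M.~Belkin and P.~Niyogi. Laplacian eigenmaps for dimensionality reduction and data representation. \emph{Neural Computation}, 15:1373--1396, 2003.

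\bibitem{chen} Y.~Chen, Y.~Jiao, R.~Qiu, and Z.~Yu. Deep nonlinear sufficient dimension reduction. \emph{The Annals of Statistics}, 52:1201--1226, 2024.

\bibitem{fan} K.~Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. \emph{Proceedings of the National Academy of Sciences}, 35:652--655, 1949.

\bibitem{ge} Y.~Ge, S.~Wu, and J.~Huang. Learning deep sufficient representation with privacy guarantee. arXiv:2612.22609, 2026.

\bibitem{halmos50} P.~R. Halmos. Normal dilations and extensions of operators. \emph{Summa Brasiliensis Mathematicae}, 2:125--134, 1950.

\bibitem{halmos82} P.~R. Halmos. \emph{A Hilbert Space Problem Book}. Springer, second edition, 1982.

\bibitem{lee} K.-Y. Lee, B.~Li, and F.~Chiaromonte. A general theory for nonlinear sufficient dimension reduction: formulation and estimation. \emph{The Annals of Statistics}, 41:221--249, 2013.

\bibitem{luo} W.~Luo. Supervised Laplacian embedding: bridging dimensionality reduction and sufficient dimension reduction. arXiv:2611.39253, 2026.

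\bibitem{tai} M.~Tai, M.~Kudo, A.~Tanaka, H.~Imai, and K.~Kimura. Kernelized supervised Laplacian eigenmap for visualization and classification of multi-label data. \emph{Pattern Recognition}, 123:108399, 2022.

\end{thebibliography}
\end{document}
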